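# Limits of Empirical Bayes Regression for Multi-tissue eQTL Data with Shared Donors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical Bayes regression of Xue and Li (2022) learns a spike-and-slab prior for the cis-SNP effects of one gene from $m$ tissues. It converges to the Bayes oracle when errors are independent across tissues. In the Genotype-Tissue Expression (GTEx) project, however, the tissues come from the same donors. We determine how close any estimator can come to the oracle when the errors of a donor have a common correlation $\rho>0$. We assume complete data, known error variance and correlation, and a fixed design with $p$ SNPs, and we let $m\to\infty$. The minimax regret has three phases, governed by a lower bound on the expected number of inactive tissues. If this bound is $o(\sqrt m)$, the regret tends to $\rho$ times the risk of least squares. If it is much larger than $\sqrt m$ but at most $m/2$, the regret tends to $c_*\rho$ times the risk of least squares in its single worst direction, where $c_*\approx0.48$ in every dimension. If it is a fixed fraction of $m$ above one half, the regret has exact order $m^{-1/3}$ for $p\ge2$ and $m^{-1/4}$ for $p=1$.

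**Keywords:** Bayes risk; Correlated errors; GTEx; Minimax regret; Mixture model; Negative controls.

## 1. Introduction

Studies of expression quantitative trait loci (eQTLs) relate the expression of a gene to nearby single nucleotide polymorphisms (cis-SNPs). Each tissue has a modest sample size, so it is natural to pool tissues. Xue and Li (2022) do this gene by gene. They give the coefficient vectors of all tissues a common prior, which mixes a point mass at zero with a Gaussian distribution, and they fit it by maximum likelihood. They show that their estimator converges to the Bayes oracle as the number of tissues grows. Their model takes the errors to be independent across tissues, although a GTEx donor usually contributes many tissues.

Flutre et al. (2013) and Li et al. (2018) allow for donor overlap, but they learn their priors from many gene–SNP pairs. In Xue and Li (2022), and in the later work of Chakraborty and Xue (2026), the replicates are the tissues of one gene. The chance association between a donor effect and the genotypes then enters every replicate, where it resembles a shared genetic effect. Han and Zhang (2026) study empirical Bayes rules for correlated Gaussian sequences, with the single-coordinate Bayes rule as the benchmark. They note that the full posterior mean can be better.

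Removing a common disturbance is related to estimating an empirical null (Efron, 2007; Jin and Cai, 2007; Carpentier et al., 2021) and to adjustment by negative controls (Wang et al., 2017). Kotekal and Gao (2023) study sparse estimation under equicorrelation, where a transition occurs when half of the coordinates are nonzero. For two-component Gaussian mixtures, the mixing distribution can be estimated at rate $m^{-1/6}$ when the common variance is known (Heinrich and Kahn, 2018; Wu and Yang, 2020; Doss et al., 2023). With unknown variances, six moments are needed and the rate is $m^{-1/12}$ (Hardt and Price, 2015). We know of no earlier result that gives the regret against the full posterior mean in the presence of a common disturbance.

In this paper, we add a donor effect to the model of Xue and Li and find the minimax regret. Throughout, the design is fixed and the data are complete. The regret bounds treat the error variance and correlation as known.

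There are three contributions. First, when inactive tissues need not form a majority, the regret does not vanish, and we compute its limit exactly. The limit falls from a trace to a multiple of a largest eigenvalue once the expected number of inactive tissues is much larger than $\sqrt m$. Second, when inactive tissues form a fixed majority, we find the exact rate at which the regret vanishes. This rate is slower with one SNP than with two or more. Third, we show that the likelihood of Xue and Li, applied to a gene with no cis effect, asymptotically assigns any given tissue a posterior probability of one of being active.

## 2. An empirical Bayes regression model with shared donors

### 2.1. Empirical Bayes regression and regret

Let $X$ be a fixed $n\times p$ genotype matrix of rank $p$. For tissues $t=1,\dots,m$, let

$$
Y^{(t)}=X\beta^{(t)}+u+e^{(t)},\qquad u\sim N_n(0,\rho\sigma^2I),\qquad e^{(t)}\sim N_n(0,(1-\rho)\sigma^2I). \tag{1}
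$$

The donor effect $u$, the errors $e^{(t)}$ and the coefficients $\beta^{(t)}$ are all independent. Tissue $t$ is inactive with probability $\tau_0=1-\tau_1$, and then $\beta^{(t)}=0$. Otherwise it is active, and $\beta^{(t)}\sim N_p(\beta,\eta(X^TX)^{-1})$. Each tissue on its own follows the model of Xue and Li, and $\rho=0$ gives their joint model.

Write $G$ for the prior. Let $\mathcal G(\bar\tau)$ be the class of priors with $0\le\tau_1\le\bar\tau$, $\beta\in\mathbb R^p$ and $\eta\ge0$. For a positive definite matrix $\Delta$, the Bayes risk of an estimator $\delta(Y)$ of $\beta^{(t)}$ is

$$
R_m(\delta;G)=\mathbb E\,(\delta-\beta^{(t)})^T\Delta(\delta-\beta^{(t)}).
$$

The ordinary least squares (OLS) estimator $\hat\beta^{(t)}$ has covariance $V=\sigma^2(X^TX)^{-1}$ and risk $\operatorname{tr}(\Delta V)$. The oracle $\bar\beta^{(t)}=\mathbb E_G(\beta^{(t)}\mid Y)$ knows $G$ but not $u$. Define the regret and the minimax regret by

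$$
\operatorname{Reg}_m(\delta;G)=R_m(\delta;G)-R_m(\bar\beta^{(t)};G),\qquad
\mathcal R_m(\bar\tau)=\inf_\delta\sup_{G\in\mathcal G(\bar\tau)}\operatorname{Reg}_m(\delta;G),
$$

where $\delta$ may use $\sigma^2$, $\rho$ and $\bar\tau$.

Excluding the boundary values $\eta=0$ and $\tau_1\in\{0,1\}$ does not change $\mathcal R_m$, because the regret is lower semicontinuous in the prior parameters. Indeed, $R_m(\delta;G)$ is lower semicontinuous by Fatou's lemma, and the oracle risk is an infimum, over bounded estimators, of continuous functions.

It is convenient to standardize. Multiplying $\hat\beta^{(t)}$ and $\beta^{(t)}$ by $(X^TX)^{1/2}/(\sigma\sqrt{1-\rho})$ gives

$$
Z_t=\theta_t+U+\xi_t,\qquad \xi_t\sim N_p(0,I),\qquad U\sim N_p(0,\kappa I),\qquad \kappa=\frac{\rho}{1-\rho}, \tag{2}
$$

with $\theta_t\sim\tau_0\delta_0+\tau_1N_p(\mu,gI)$ for rescaled parameters $\mu$ and $g$. The regression residuals are independent of all these variables. The loss becomes $\|x\|_\Lambda^2=x^T\Lambda x$, where $\Lambda$ has the eigenvalues of $(1-\rho)\Delta V$.

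Let $\phi_v$ be the density of $N(0,vI)$, and put $\phi=\phi_1$. Given $U$, the $Z_t$ are independent with density $f_{U,G}$, where

$$
f_{c,G}(z)=\tau_0\phi(z-c)+\tau_1\phi_{1+g}(z-c-\mu).
$$

### 2.2. The effect of ignoring the donors

Xue and Li maximize the likelihood of model (1) with $\rho=0$ and substitute the estimates into the posterior mean.

**Proposition 1.** *Suppose that $n>p$, $0<\rho<1$ and $\beta^{(t)}=0$ for all $t$. Maximize the likelihood with $\rho=0$ over $\tau_1\in[0,1]$, $\beta$, $\eta\ge0$ and $\sigma^2>0$. For each fixed $t$, as $m\to\infty$, the fitted posterior probability that tissue $t$ is active converges in probability to one. The estimate of $\beta^{(t)}$ converges in probability to $(X^TX)^{-1}X^Tu$.*

This limit can look good in validation. Its expected squared prediction error for another tissue of the same donors is $(n-p\rho)\sigma^2$, which is below the error $n\sigma^2$ of the true coefficients. For new donors with the same genotypes, the error is $(n+p\rho)\sigma^2$. This argues for holding out whole donors rather than drawing folds within each tissue.

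## 3. Parameter estimation and the proposed estimator

If $U$ were known, Tweedie's formula would give the posterior mean

$$
\theta_t^\circ=\mathbb E(\theta_t\mid Z_1,\dots,Z_m,U)=Z_t+\nabla\log f_{U,G}(Z_t)-U. \tag{3}
$$

We estimate the last two terms from the tissues other than $t$. Let $m\ge2$.

We first fit the mixture by the minimum distance method (Yatracos, 1985; Devroye and Lugosi, 2001). Put $\mathcal F=\{f_{c,G}:c\in\mathbb R^p,\ G\in\mathcal G(\bar\tau)\}$, and let $\mathcal A$ consist of the sets $\{f>f'\}$ with $f,f'\in\mathcal F$. Let $\mathbb P_m$ be the empirical measure of $(Z_j)_{j\ne t}$. Choose $\hat f=f_{\hat c_0,\hat G}$ to minimize

$$
D(f)=\sup_{A\in\mathcal A}\Big|\int_Af-\mathbb P_m(A)\Big|
$$

to within $1/m$. The choice is made from a countable dense set of parameters after centering the data at their mean, and is then shifted back. Hence $(\hat c_0-U,\hat G)$ is a function of $(Z_j-U)_{j\ne t}$ and is independent of $U$.

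Let $\hat c_1=\hat c_0+\hat\mu$ be the center of the second fitted component. Either center might be the donor effect. Put

$$
\check U=\begin{cases}\hat c_0,&\bar\tau<1/2,\\[4pt]
\dfrac{\hat c_0\,\phi_\kappa(\hat c_0)+\hat c_1\,\phi_\kappa(\hat c_1)}{\phi_\kappa(\hat c_0)+\phi_\kappa(\hat c_1)},&\bar\tau\ge1/2.\end{cases} \tag{4}
$$

Let $\Pi_L$ be the projection onto the Euclidean ball of radius $L$ about zero, and put $L_m=\{\sqrt m(1-\bar\tau)\}^{1/4}$. The proposed estimator is

$$
\hat\theta_t=Z_t+\hat\gamma(Z_t)-\hat U,\qquad \hat\gamma=\Pi_{\log m}(\nabla\log\hat f),\qquad \hat U=\Pi_{L_m}\check U, \tag{5}
$$

transformed back to the scale of $\beta^{(t)}$.

## 4. Statistical properties

With $N$ a standard normal variable, define

$$
c_*=\max_{a\ge0}\ a^2\,\mathbb E\{1-\tanh(a^2+aN)\}^2 .
$$

The function being maximized is the Bayes risk for a normal mean that equals $\pm a$ with equal probabilities (Casella and Strawderman, 1981). Numerical integration gives $c_*\approx0.48$.

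**Theorem 1.** *Fix $X$, $\Delta$, $\sigma^2$ and $\rho\in(0,1)$, and let $m\to\infty$.*

*(a) If $\sqrt m(1-\bar\tau_m)\to0$, then $\mathcal R_m(\bar\tau_m)\to\rho\operatorname{tr}(\Delta V)$.*

*(b) If $\bar\tau_m\ge1/2$ and $\sqrt m(1-\bar\tau_m)\to\infty$, then $\mathcal R_m(\bar\tau_m)\to c_*\,\rho\,\lambda_{\max}(\Delta V)$.*

*The estimator (5) attains both limits.*

In part (a), none of the donor noise can be removed in the worst case. In part (b), the inactive tissues act as negative controls, although we do not know which tissues they are. They locate $U$ up to a choice between two points, and the cost of that choice does not grow with the dimension. For the prediction loss $\Delta=X^TX$, the two limits are $p\rho\sigma^2$ and $c_*\rho\sigma^2$.

A majority of inactive tissues resolves the remaining choice, but slowly.

**Theorem 2.** *Fix $\bar\tau\in(0,1/2)$ and $\rho\in(0,1)$. Let $q=3$ if $p\ge2$, and $q=4$ if $p=1$. For all $m\ge2$,*

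$$
c\,\min\{\rho,(1-\rho)m^{-1/q}\}\ \le\ \frac{\mathcal R_m(\bar\tau)}{\lambda_{\max}(\Delta V)}\ \le\ C\,m^{-1/q}.
$$

*Here $c>0$ depends only on $\bar\tau$, and $C$ depends only on $(p,\bar\tau,\rho)$. The estimator (5) attains the upper bound.*

When $p\ge2$, directions orthogonal to $\mu$ reveal $\tau_1g$, and three moments locate the point mass. With a single SNP there is no such direction, and a fourth moment is needed.

These effects are caused by the donors. For $\rho=0$, Lemma 1 below with $\hat U=0$ gives regret $O(m^{-3/8})$ for every $\bar\tau$, a bound that we do not claim is sharp. The lower bounds in Theorems 1(a) and 2 also hold against the single-tissue oracle of Xue and Li, because their proofs apply to any benchmark at least as accurate as the prior mean.

The next bound is useful when $m$ is moderate and $p$ is large.

**Proposition 2.** *For all $m$, $p$, $\bar\tau\in(0,1]$ and $\rho\in[0,1)$,*

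$$
\frac{\mathcal R_m(\bar\tau)}{\operatorname{tr}(\Delta V)}\ge\bar\tau(1-\rho)\left\{\frac1{1+(m-1)\bar\tau}+\frac{\rho}{1-\rho+\rho(m-1)(1-\bar\tau)}\right\}.
$$

For illustration, take $m=32$, as in the analysis of Xue and Li, and $\bar\tau=0.9$. The bound is $3.1\%$ of the OLS risk at $\rho=0$ and $12.6\%$ at $\rho=0.2$.

## 5. Discussion

With shared donors, borrowing across the tissues of one gene requires locating the point mass of the prior. A good estimate of the marginal density is no longer enough. The case $\eta=0$ of exactly shared effects, where pooling should help most, supplies the least favorable priors in Theorem 1.

Theorems 1 and 2 concern guarantees that are uniform over the prior. For a fixed prior with $0<\tau_1<1$ and $\eta>0$, the vector $U$ is identifiable from $f_{U,G}$, so they do not rule out pointwise consistency of a corrected estimator.

We have not treated the window in which $\sqrt m(1-\bar\tau_m)$ has a finite positive limit. Growing $p$, missing samples, unknown variance components and unequal correlations also remain open. The estimator (5) serves to prove sharpness, and we make no claim about its computational cost. We have not reanalyzed the GTEx data.

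## Supplementary Materials

The constants $c$ and $C$ may change from line to line. We write $e$ for a unit eigenvector of $\Lambda$ with the largest eigenvalue, so that $\|x\|_\Lambda^2\ge\lambda_{\max}(\Lambda)\langle e,x\rangle^2$.

### A. Proof of Proposition 1

Condition on $u$ and use the scale of (2). The residual vector of tissue $j$ has coordinates $Z_j^\perp\sim N_{n-p}(U^\perp,I)$. Almost surely, $U\ne0$ and $U^\perp\ne0$. With working error variance $w$, the log-likelihood of one tissue is

$$
\ell=\log f(Z)+\log\phi_w(Z^\perp),\qquad f=\tau_0\phi_w+\tau_1\phi_{w+g}(\cdot-\mu).
$$

Compactify the parameter space by dropping the second term of $f$ when $\mu$ or $g$ is infinite, and by setting $\ell=-\infty$ when $w\in\{0,\infty\}$. Then $\ell$ is continuous as a map into $[-\infty,\infty)$. It is bounded above by the integrable function $C-n\log\|Z^\perp\|$. By Wald's theorem (van der Vaart, 1998, Theorem 5.14), the estimates converge in probability to the maximizer of $\mathbb E\ell$, provided that it is unique.

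Write $f=\int\phi_w(\cdot-U-a)\,A(da)$, where $A$ has mass at most one. For $w>1$, Jensen's inequality gives

$$
\mathbb E\log\frac{f(Z)}{\phi_w(Z-U)}\le\log\int\exp\Big\{-\frac{\|a\|^2(w-1)}{2w^2}\Big\}A(da)\le0,
$$

with equality only if $A=\delta_0$. Hence

$$
\mathbb E\ell\le M(w):=-\frac n2\log(2\pi w)-\frac{n+\|U^\perp\|^2}{2w}.
$$

For $w\le1$ we have $\mathbb E\log f(Z)\le\mathbb E\log\phi(Z-U)$ and $\mathbb E\log\phi_w(Z^\perp)\le\mathbb E\log\phi(Z^\perp)$, so $\mathbb E\ell\le M(1)$.

The function $M$ has its unique maximum at $w_*=1+\|U^\perp\|^2/n>1$. Since $U\ne0$, the unique maximizer of $\mathbb E\ell$ is $(\tau_1,\mu,g,w)=(1,U,0,w_*)$. At this point the posterior probability of activity is one and the posterior mean is $U$. Both are continuous in the parameters, which proves the proposition. ∎

### B. Reduction to estimating the donor effect

Put $f=f_{U,G}$ and $\epsilon=\|\hat f-f\|_1$. Note that $\epsilon$ is independent of $U$.

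**Lemma 1.** *Uniformly over $\bar\tau$ and $G\in\mathcal G(\bar\tau)$, with $C$ depending only on $p$, we have $\mathbb E\epsilon^2\le C/m$ and*

$$
\operatorname{Reg}_m(\hat\theta_t;G)^{1/2}\le\big(\mathbb E\|\hat U-U\|_\Lambda^2\big)^{1/2}+C\lambda_{\max}(\Lambda)^{1/2}m^{-3/16}.
$$

*Proof.* Each set in $\mathcal A$ is defined by a linear inequality among four exponentials of quadratic polynomials. Such a family is definable in the o-minimal real exponential field (Wilkie, 1996), so its VC dimension is finite (Laskowski, 1992) and bounded in terms of $p$. Therefore $\mathbb ED(f)^2\le C/m$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Since

$$
\epsilon=2\int_{\{\hat f>f\}}(\hat f-f)\le2D(\hat f)+2D(f)\le4D(f)+2/m,
$$

the first claim follows.

The oracle risk is at least the risk of $\theta_t^\circ$. By orthogonality, the regret is therefore at most $\mathbb E\|\hat\theta_t-\theta_t^\circ\|_\Lambda^2$. Given $U$, the vector $Z_t$ is independent of $\hat f$. By (3) and (5), it suffices to show that

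$$
\mathbb E\int f\,\|\hat\gamma-\nabla\log f\|^2\le Cm^{-3/8}.
$$

Passing from density error to score error in this way goes back to Jiang and Zhang (2009); see Chen and Wu (2026) for sharp versions. A crude version is enough here.

Put $h=\sqrt{\hat f}-\sqrt f$, so that $\|h\|_2^2\le\epsilon$. Then

$$
\sqrt f\,(\hat\gamma-\nabla\log f)=-h\hat\gamma+\sqrt{\hat f}\,(\hat\gamma-\nabla\log\hat f)+2\nabla h .
$$

The first term has squared $L^2$ norm at most $\epsilon\log^2m$.

Both $f$ and $\hat f$ are location mixtures of $\phi$. For such a mixture, $(-1)^k\partial_i^kf/f$ is the conditional expectation of the $k$th Hermite polynomial of the $i$th noise coordinate. By Jensen's inequality, the second term has squared norm at most $\mathbb E(\|\xi_1\|-\log m)_+^2\le C/m$.

The same representation bounds every moment of $\partial_i^kf/f$ under $f$. Now $\partial_i^4\sqrt f$ equals $\sqrt f$ times a fixed polynomial in these ratios, and likewise for $\hat f$. Thus $\|\partial_i^4h\|_2\le C$. Hölder's inequality for the Fourier transform gives

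$$
\|\partial_ih\|_2^2\le\|h\|_2^{3/2}\|\partial_i^4h\|_2^{1/2}\le C\epsilon^{3/4}.
$$

Taking expectations completes the proof. ∎

We also need a bound for the projection in (5). For any event $\mathcal E$ independent of $U$,

$$
\mathbb E\|\hat U-U\|^2\le\mathbb E\big[\|\check U-U\|^21_{\mathcal E}\big]+4\,\mathbb E\big[\|U\|^21_{\{\|U\|>L_m\}}\big]+2(L_m^2+\kappa p)\,\mathbb P(\mathcal E^c). \tag{6}
$$

This holds because the projection cannot increase the error when $\|U\|\le L_m$, and the error never exceeds $L_m+\|U\|$.

### C. Proof of Theorem 1

The next lemma shows that one of the two fitted centers is close to $U$. The device of eliminating Gaussian components by differential operators was used by Liu and Moitra (2021).

**Lemma 2.** *For each $\delta>0$ there is $c(\delta,p)>0$ such that, for all $G,G'\in\mathcal G(1)$,*

$$
\min\{\|c'-U\|,\ \|c'+\mu'-U\|\}\ge\delta\quad\Longrightarrow\quad\|f_{U,G}-f_{c',G'}\|_1\ge c(\delta,p)\,\tau_0 .
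$$

*Proof.* Translate so that $U=0$. We claim that there is $k(\delta)>0$ with

$$
\Big\|\phi-\sum_{j=1}^3a_j\psi_j\Big\|_1\ge k(\delta) \tag{7}
$$

for all real $a_j$ and all $\psi_j=\phi_{v_j}(\cdot-c_j)$ with $v_j\ge1$ and $\|c_j\|+v_j-1\ge\delta$.

Suppose instead that the left side tends to zero along a sequence. Choose unit vectors $e_j$ with $\langle e_j,c_j\rangle=\|c_j\|$, and put

$$
\mathcal D_j=\frac{v_j\partial_{e_j}+\langle e_j,z\rangle-\|c_j\|}{v_j+\|c_j\|}.
$$

On a polynomial times $\psi_j$, the operator $\mathcal D_j$ lowers the degree, and it annihilates $\psi_j$. On a polynomial times another Gaussian density, it raises the degree by at most one. Hence $\mathcal D=\mathcal D_3^4\mathcal D_2^2\mathcal D_1$ annihilates all three $\psi_j$.

The coefficients are bounded, so along a subsequence each $\mathcal D_j$ converges to an operator $\mathcal D_j^*$. Integrating by parts against smooth compactly supported functions shows that the limit $\mathcal D^*$ of $\mathcal D$ satisfies $\mathcal D^*\phi=0$.

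On the other hand, for a polynomial $P$,

$$
\mathcal D_j(P\phi)=\frac{v_j\partial_{e_j}P-\{(v_j-1)\langle e_j,z\rangle+\|c_j\|\}P}{v_j+\|c_j\|}\,\phi .
$$

The two coefficients of the affine function multiplying $P$ have absolute values summing to at least $\delta/(1+\delta)$. This function is therefore nonzero in the limit. Since $\partial_{e_j}P$ has lower degree than $P$, each $\mathcal D_j^*$ maps a nonzero polynomial times $\phi$ to another such function. Thus $\mathcal D^*\phi\ne0$, a contradiction. This proves (7).

Choose $\delta'\le\delta$ so small that $\|\mu\|+g<\delta'$ implies $\|f_{0,G}-\phi\|_1\le k(\delta)/2$. In that case, (7) gives $\|f_{0,G}-f_{c',G'}\|_1\ge k(\delta)/2$. If instead $\|\mu\|+g\ge\delta'$, apply (7) to the Gaussian part of $G$ and the two components of $f_{c',G'}$. This gives the bound $\tau_0k(\delta')$. ∎

**Upper bound in (a).** Here $\|\hat U\|\le L_m\to0$. Lemma 1 gives the limit $\kappa\operatorname{tr}\Lambda=\rho\operatorname{tr}(\Delta V)$.

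**Lower bound in (a).** Take $\tau_1=\bar\tau_m$ and $g=0$, and draw $\mu\sim N_p(0,B^2I)$. The oracle risk is at most the risk of the prior mean. Its average over $\mu$ is thus at most $\tau_0B^2\operatorname{tr}\Lambda\to0$.

Compare this model with the one in which every tissue is active. Given $(\mu,U)$, the chi-squared divergence per tissue is $\tau_0^2(e^{\|\mu\|^2}-1)=o(1/m)$. Also, $\theta_t=\mu$ with probability tending to one. By dominated convergence, the two laws of $(\theta_t,Z_1,\dots,Z_m)$ are at total variation distance $o(1)$.

In the second model, reveal $\mu+U$. The posterior of $\mu$ is then Gaussian with covariance $v_BI$, where $v_B=\kappa B^2/(\kappa+B^2)$. By Anderson's inequality, the Bayes risk for the loss truncated at $K$ is at least $\mathbb E\min(v_B\|\xi_1\|_\Lambda^2,K)$. This bounded loss transfers to the first model with error $o(1)$. Letting $m$, then $K$, then $B$ tend to infinity gives $\liminf\mathcal R_m\ge\kappa\operatorname{tr}\Lambda$.

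**Upper bound in (b).** Fix $\delta>0$, and let $\mathcal E=\{\min_j\|\hat c_j-U\|<\delta\}$. This event is independent of $U$. Lemmas 1 and 2 and Markov's inequality give $\mathbb P(\mathcal E^c)\le C_\delta L_m^{-4}$. Since $L_m\to\infty$, the last two terms of (6) vanish uniformly in $G$.

Condition on the offsets $\hat c_j-U$, and suppose that $\mathcal E$ holds. By the symmetry of (4), we may assume $\|\hat c_0-U\|<\delta$. Write $\hat c_1-\hat c_0=2a\sqrt\kappa\,\nu$ with $\|\nu\|=1$ and $a\ge0$. Then (4) gives

$$
\check U-U=(\hat c_0-U)+a\sqrt\kappa\,\{1-\tanh(a^2+aN+a\zeta)\}\,\nu .
$$

Here $N=\langle\nu,U\rangle/\sqrt\kappa$ is conditionally standard normal, and $\zeta=\langle\nu,\hat c_0-U\rangle/\sqrt\kappa$ satisfies $|\zeta|\le\delta/\sqrt\kappa$.

The function $a^2\,\mathbb E\{1-\tanh(a^2+aN+a\zeta)\}^2$ is continuous in $(a,\zeta)$. It tends to zero as $a\to\infty$, uniformly for $|\zeta|\le1$. Its supremum over $a\ge0$ and $|\zeta|\le\delta/\sqrt\kappa$ therefore tends to $c_*$ as $\delta\to0$. It follows that

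$$
\limsup_m\sup_G\mathbb E\|\hat U-U\|^2\le c_*\kappa .
$$

Lemma 1 now gives the upper bound $c_*\kappa\lambda_{\max}(\Lambda)=c_*\rho\lambda_{\max}(\Delta V)$.

**Lower bound in (b).** Let $a$ attain $c_*$, and put $b=a\sqrt\kappa\,e$. Take $\tau_1=1/2$, $g=0$ and $\mu=2\omega b$, where $\omega$ is a uniform random sign. Put $\omega_j=\omega$ if tissue $j$ is active, and $\omega_j=-\omega$ otherwise. The $\omega_j$ are independent uniform signs, independent of $(\omega,U)$. With $M=U+\omega b$,

$$
Z_j=M+\omega_jb+\xi_j,\qquad\theta_t=(\omega+\omega_t)b .
$$

Reveal $M$. Then $\omega$ and $\omega_t$ are independent under the posterior. The average risk of every estimator is thus at least

$$
\|b\|_\Lambda^2\,\mathbb E\operatorname{Var}(\omega\mid M)+\|b\|_\Lambda^2\,\mathbb E\operatorname{Var}(\omega_t\mid Z_t-M).
$$

The first term equals $c_*\kappa\lambda_{\max}(\Lambda)$. The second is the risk of $\theta_t^\circ$, for either value of $\omega$.

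The oracle knows $\mu$, so it can estimate $U$ by $\bar Z-\mu/2$ with mean squared error $O(1/m)$. Since $\theta_t^\circ$ is a Lipschitz function of $Z_t-U$, the oracle risk exceeds the risk of $\theta_t^\circ$ by $O(1/m)$. This proves the lower bound. ∎

### D. Proof of Theorem 2

Consider a law $A=\tau_0\delta_c+\tau_1N_p(c+\mu,gI)$ with $\tau_1<1/2$. Put

$$
r=\sqrt{\tau_1/\tau_0},\qquad b=\sqrt{\tau_0\tau_1}\,\mu,\qquad S=\|b\|^2,\qquad\alpha=\tau_1g,\qquad d=\tau_1\mu=rb .
$$

The mean of $A$ is $c+d$ and its covariance is $\alpha I+bb^T$. Let $\zeta$ be a centered draw from $A$. If $\tau_1>0$, direct calculation gives

$$
T:=\mathbb E\,\|\zeta\|^2\zeta=\Big(\frac Wr-rS\Big)b,\qquad W=S+(p+2)\alpha . \tag{8}
$$

**Lemma 3.** *Let $A$ and $A'$ be two such laws with $r,r'\le\bar r<1$. Suppose that their means differ by at most $\varepsilon$, and that their central moments of each order $j=2,\dots,q$ differ entrywise by at most $\varepsilon^j$. Then $\|c-c'\|\le C(p,\bar r)\,\varepsilon$.*

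*Proof.* It suffices to show that $\|d-d'\|\le C\varepsilon$.

*The case $p\ge2$.* The smallest and largest eigenvalues of the covariance are $\alpha$ and $\alpha+S$. Hence

$$
|S-S'|+|W-W'|\le C\varepsilon^2,\qquad \|T-T'\|\le C\varepsilon^3 .
$$

Let $C_0$ be a large constant. If $S\le C_0\varepsilon^2$, then $\|d\|\le\sqrt S$ and $\|d'\|\le\sqrt{S'}$ finish the proof.

Otherwise, use $W\ge S$ and $\|T\|\ge(1-\bar r^2)S^{3/2}$. These show that $S'$, $W'$ and $T'$ approximate $S$, $W$ and $T$ with relative error at most $C\varepsilon^2/S\le1/2$. By (8), the vector $d$ points along $T$, and $S\|d\|^2+\|T\|\,\|d\|=WS$. Therefore

$$
d=\frac{2WS}{\|T\|+\sqrt{\|T\|^2+4WS^2}}\cdot\frac T{\|T\|}.
$$

This formula involves no subtraction, so $d'$ also has relative error at most $C\varepsilon^2/S$. Thus $\|d-d'\|\le C\varepsilon^2/\sqrt S\le C\varepsilon$.

*The case $p=1$.* Let $M_j=\mathbb E\zeta^j$, and consider the scale-free quantity

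$$
\Psi=\big(M_3/\sqrt{M_2M_4},\ M_2/\sqrt{M_4}\big)\in[-1,1]^2 .
$$

First normalize $M_2=1$, so that $\alpha=1-S$, and put $x=r^2$. Then

$$
M_3=\frac{b(3-2S-xS)}r,\qquad xM_4=P:=3-2S^2+x(3-6S+2S^2)+x^2S^2 .
$$

Since $P\ge(1-x+x^2)S^2+3\alpha^2>0$, the map

$$
\Psi(b,r)=P^{-1/2}\big(b(3-2S-xS),\ r\big)
$$

is smooth on the compact rectangle $[-1,1]\times[0,\bar r]$.

Put $y=(1+x)S$. Differentiating and expanding shows that the Jacobian determinant $J$ of this map satisfies

$$
\begin{aligned}
P^2J&=3(1-2S-xS)(3-2S^2-x^2S^2)+2S(3-2S+xS)(2S-2xS+3x-x^2S)\\
&=y(y^2-3y\alpha+9\alpha^2)+9\alpha^3>0 .
\end{aligned}
$$

The map is also injective. Its first coordinate is odd in $b$ and has the sign of $b$, and its second is even in $b$. So it is enough to consider $b\ge0$. We have

$$
\partial_r\Psi_2=\frac{3-2S^2-x^2S^2}{P^{3/2}}>0,\qquad\partial_SP=-4S(1-x)-2x(3-xS)\le0 .
$$

Thus $\Psi_2$ increases from zero in $r$ and is nondecreasing in $b\ge0$. Each level set of $\Psi_2$ is therefore a graph over an interval of $b$. Along this graph, $d\Psi_1/db=J/\partial_r\Psi_2>0$, which proves injectivity. By compactness and $J>0$, the inverse of $\Psi$ is Lipschitz.

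Now restore the scale $s=\sqrt{M_2}$, so that $d=s\,rb$ with $b$ the normalized value. If $s\le2\varepsilon$, then $|d|\le2\varepsilon$ and $|d'|\le3\varepsilon$. Otherwise, $M_4\ge s^4$ and the hypotheses give $\|\Psi-\Psi'\|\le C\varepsilon^2/s^2$. Hence

$$
|d-d'|\le|s-s'|+Cs\,\varepsilon^2/s^2\le C\varepsilon .\qquad∎
$$

The prior parameters are unbounded, so a small $L^1$ distance need not make the moments close. We handle this by Gaussian tilting, which preserves the form of the mixture.

**Lemma 4.** *For $\bar\tau<1/2$ there are $\epsilon_0>0$ and $C$, depending only on $(p,\bar\tau)$, with the following property. If $G,G'\in\mathcal G(\bar\tau)$ and $\epsilon=\|f_{c,G}-f_{c',G'}\|_1\le\epsilon_0$, then $\|c-c'\|\le C\epsilon^{1/q}$.*

*Proof.* Choose $R$ and $\epsilon_0>0$ such that $(1-\bar\tau)\,\mathbb P(\|\xi_1\|\le R)\ge1/2+\epsilon_0$. Each density gives at least this mass to the ball of radius $R$ about its own location, $c$ or $c'$. Since $\epsilon\le\epsilon_0$, these two balls must meet. After translating so that $c=0$, we have $\|c'\|\le2R$.

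Let $w(z)=e^{-\|z\|^2/(2B)}$. Then

$$
w(z)\,\phi_v(z-a)=\Big(\frac B{B+v}\Big)^{p/2}e^{-\|a\|^2/\{2(B+v)\}}\ \phi_{vB/(B+v)}\Big(z-\frac{Ba}{B+v}\Big).
$$

After normalization, $wf_{c,G}$ and $wf_{c',G'}$ are therefore convolutions of $N_p(0,\frac B{B+1}I)$ with two laws $A$ and $A'$ of the form above. Their point masses lie at $0$ and $\frac B{B+1}c'$. Their odds $r^2$ are at most

$$
\frac{\bar\tau}{1-\bar\tau}\,e^{2R^2/(B+1)},
$$

which is below one for a large fixed $B$.

The normalizing constants are bounded below, and $w(z)\|z\|^j$ is bounded for each $j\le4$. Hence the moments of the two tilted densities up to order four are bounded and differ by at most $C\epsilon$. The same then holds for the means and central moments of $A$ and $A'$. Apply Lemma 3 with $\varepsilon=C\epsilon^{1/q}$. ∎

**Upper bound.** Use (6) with $\mathcal E=\{\epsilon\le\epsilon_0\}$. By Lemmas 1 and 4, the first term is at most $C\,\mathbb E\epsilon^{2/q}\le Cm^{-1/q}$. Since $L_m\asymp m^{1/8}$ and $\mathbb P(\mathcal E^c)\le C/m$, the other terms are $O(m^{-3/4})$. Lemma 1 completes the proof, because $3/8>1/q$.

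**Lower bound.** We use moment matching, as in Wu and Yang (2020). We first construct two univariate laws $A_0$ and $A_1$ of the above form. They have mean zero, variance one, Gaussian weights at most $\bar\tau$, and equal moments through order $q-1$. Their point masses lie at $-d_0\ne-d_1$.

- For $p\ge2$, take $S=1$, so that $g=0$, and any two small distinct positive values $d_0$ and $d_1$.
- For $p=1$, (8) gives $M_3=S(3-2S)/d-dS$. Take $S=1$ and a small $d_0>0$ for $A_0$. For $A_1$, take $S=1/2$ and the solution $d_1\in(d_0,2d_0)$ of $1/d_1-d_1/2=1/d_0-d_0$.

Let $\zeta_j\sim A_j$. For $h>0$, let $G_j$ be the law of $h(d_j+\zeta_j)e$, which belongs to $\mathcal G(\bar\tau)$. Let $f_j$ be the univariate density of $h\zeta_j+N$. Jensen's inequality gives $f_j\ge e^{-h^2/2}\phi$, and we have $\mathbb E|\zeta_j|^k\le(Ck)^{k/2}$. For small $h$, Hermite expansion yields

$$
\chi^2(f_0\,\|\,f_1)\le e^{h^2/2}\sum_{k\ge q}\frac{h^{2k}(\mathbb E\zeta_0^k-\mathbb E\zeta_1^k)^2}{k!}\le Ch^{2q}
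$$

and, under $G_j$,

$$
\mathbb E\|\theta_t^\circ-hd_je\|^2\le e^{h^2/2}\sum_{k\ge1}\frac{h^{2k+2}(\mathbb E\zeta_j^{k+1})^2}{k!}\le Ch^4 . \tag{9}
$$

The oracle is a conditional expectation of $\theta_t^\circ$, so it also satisfies (9).

Under $G_j$, put $M=U+hd_je\sim N_p(hd_je,\kappa I)$. Given $M$, the vectors $Z_1-M,\dots,Z_m-M$ are independent. They have density $f_j$ along $e$ and are standard normal in the other directions. The Kullback–Leibler divergence between the two laws of $(M,Z_1,\dots,Z_m)$ is thus at most $Ch^2/\kappa+Cmh^{2q}$.

Take $h^2=c_0\min(\kappa,m^{-1/q})$ with $c_0\le1$ small. The divergence is then bounded by a constant that does not depend on $c_0$. Le Cam's two-point bound gives, for every estimator $\delta$,

$$
\max_j\mathbb E_j\big(\langle e,\delta\rangle-hd_j\big)^2\ge ch^2 .
$$

The regret equals the mean squared $\Lambda$-distance from $\delta$ to the oracle. By (9),

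$$
\max_j\operatorname{Reg}_m(\delta;G_j)\ge\lambda_{\max}(\Lambda)\,(ch^2/2-Ch^4).
$$

Choose $c_0$ small enough, and use $\lambda_{\max}(\Lambda)=(1-\rho)\lambda_{\max}(\Delta V)$. This proves the theorem. ∎

### E. Proof of Proposition 2

Take $\tau_1=\bar\tau$ and $g=0$, and draw $\mu\sim N_p(0,B^2I)$. Choosing whichever of $0$ and $\mu$ is closer to $Z_t$ shows that the oracle risk is at most

$$
\lambda_{\max}(\Lambda)\,\|\mu\|^2\,\mathbb P\big\{N>\|\mu\|/(2\sqrt{1+\kappa})\big\}.
$$

The average of this bound over $\mu$ tends to zero as $B\to\infty$.

Reveal which tissues are active. Suppose that tissue $t$ is active and that $k$ tissues are inactive. The inactive tissues leave each coordinate of $U$ with variance $\kappa/(1+\kappa k)$. The mean of the active tissues is $\mu+U$ plus noise of variance $1/(m-k)$. As $B\to\infty$, the posterior variance of each coordinate of $\theta_t=\mu$ therefore increases to

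$$
\frac1{m-k}+\frac\kappa{1+\kappa k}.
$$

Tissue $t$ is active with probability $\bar\tau$, and then $k\sim\operatorname{Bin}(m-1,1-\bar\tau)$. Jensen's inequality and $\operatorname{tr}\Lambda=(1-\rho)\operatorname{tr}(\Delta V)$ give the result. ∎
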